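# Gaussian efficiency of the location-free scale estimate $Q_n$ under arbitrary norms, with an application to fuzzy data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Median Distance Deviation (MDD) and the location-free estimate $Q_n$ have the same breakdown point. For real-valued data, $Q_n$ is often preferred because it is much more efficient at the normal law. For fuzzy data this comparison was left open, since no realistic normal model was available.**

This paper proves two inequalities that hold for every normal law in every finite dimension and for every norm. First, the standardized asymptotic variance of $Q_n$ is strictly smaller than that of the MDD, even if the MDD is given the true centre. The ratio is at most $0.99$, a constant that is not claimed to be optimal. Second, the standardized asymptotic variance of $Q_n$ is at most $0.6089\ldots$, with equality only in dimension one. Both bounds extend to Gaussian laws on separable Banach spaces whenever the derivatives defining the variances exist.

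As a consequence, $Q_n$ is more efficient than the MDD about the 1-norm median for symmetric finite-dimensional random fuzzy numbers whose density is close enough to a given normal one. Examples are mildly truncated normal trapezoids and averages of sufficiently many independent, identically and symmetrically distributed fuzzy ratings with a continuous, compactly supported density.

***Index Terms*—asymptotic relative efficiency, Gaussian noise stability, median distance deviation, random fuzzy numbers, robust scale estimate**

## I. Introduction

Ratings and perceptions are often recorded as fuzzy numbers, and the random fuzzy numbers (RFNs) of Puri and Ralescu [2] model the way such data are generated. A few atypical responses can distort the mean and the variance of a fuzzy dataset, so robust summaries are needed.

For location, Sinova *et al.* [3] introduced the 1-norm median. For scale, De la Rosa de Sáa *et al.* [4] introduced the Median Distance Deviation (MDD) about that median. Later, De la Rosa de Sáa *et al.* [1] extended to fuzzy data the location-free estimates $S_n$, $Q_n$ and $T_n$ of Rousseeuw and Croux (see [5]). They showed that these estimates match the breakdown point of the MDD and are easier to compute.

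On the real line, however, a main argument for $Q_n$ is its precision. Its Gaussian efficiency is 82%, against 37% for the median absolute deviation [5] (see Gerstenberger *et al.* [7] for other univariate laws and other quantiles). The concluding remarks of [1] explain that the corresponding analysis could not be carried out for fuzzy data. There are two obstacles:

- An exactly normal RFN is a fixed fuzzy number shifted by a real normal variable [6], so it only reproduces the real-valued case.
- Once the shape of the data also varies, no single normal law can serve as a reference. The efficiencies depend on the dimension, on the whole covariance matrix and on the metric, and they have no general closed form.

The first obstacle is avoided by letting RFNs approach a multivariate normal law, as averaged ratings do. The aim of this paper is to overcome the second, by means of inequalities valid for all dimensions, covariances and norms at once. We prove that, at normal laws, **$Q_n$ is always more efficient than the MDD**, and that **the real line is the least favourable case for the standardized variance of $Q_n$**. We know of no earlier result of either kind beyond dimension one. The proofs turn both statements into bounds on the Gaussian noise stability of a symmetric convex set.

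Section II recalls the estimates and the Gaussian inequalities to be used. Section III sets up the model, gives the asymptotic variances and illustrates them. Section IV states the main theorems, and Section V comments on their limits. The proofs are in the supplementary material that follows the references.

## II. Preliminary tools

### A. Fuzzy numbers and their metrics

A bounded fuzzy number $\widetilde U$ is determined by its compact level intervals $\widetilde U_\alpha$. We identify it with the function on $\mathbb T=[0,1]\times\{-,+\}$ given by
$$(\alpha,-)\mapsto\inf\widetilde U_\alpha,\qquad(\alpha,+)\mapsto\sup\widetilde U_\alpha .$$
If $\mathbb T$ carries the uniform probability, the metrics $\rho_1$ and $\rho_2$ of Diamond and Kloeden [8] are the distances of $L^1(\mathbb T)$ and $L^2(\mathbb T)$. The sample Aumann-type mean is the pointwise mean, and the sample 1-norm median $\widehat{\mathrm{Me}}$ is the pointwise median. Trapezoidal fuzzy numbers span a space of dimension four.

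### B. Two robust scale estimates

**Definition II.1.** ([1], [4]) *Let $\rho\in\{\rho_1,\rho_2\}$ and $m_n=\binom{\lfloor n/2\rfloor+1}{2}$. For a sample $\widetilde x_1,\dots,\widetilde x_n$, set*
$$Q_n=\{\rho(\widetilde x_i,\widetilde x_j):i<j\}_{(m_n)},\qquad \mathrm{MDD}_n=\mathrm{Me}_i\,\rho(\widetilde x_i,\widehat{\mathrm{Me}}).$$

Thus $Q_n$ is essentially the lower quartile of the pairwise distances, and it makes sense in any normed space.

### C. Some Gaussian inequalities

Let $\gamma$ be the standard normal law, in the dimension given by the context, and let $|\cdot|$ be the Euclidean norm. A standard normal real variable is denoted by $\xi$, its density by $\phi$ and its distribution function by $\Phi$. We put
$$\Psi=2\Phi-1,\qquad q=\Phi^{-1}(3/4)\approx0.674490,\qquad\mu=4\phi(q)\approx1.271106 .$$
The following known results will be used, with $Z\sim\gamma$.

**(G1)** (Prékopa; see [9]) Marginals and convolutions of log-concave functions are log-concave.

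**(G2)** (Brascamp and Lieb [9]) If $\pi$ has density $e^{-W}$ with $\nabla^2W$ positive definite, then $\mathrm{Var}_\pi\psi\le E_\pi\langle(\nabla^2W)^{-1}\nabla\psi,\nabla\psi\rangle$. In particular, $\gamma$ conditioned on a convex body has covariance at most $I$.

**(G3)** (Ehrhard [10]) For a nonzero seminorm $N$, the function $r\mapsto\Phi^{-1}(\mathbb P(N(Z)\le r))$ is concave on $(0,\infty)$. Hence $N(Z)$ is distributed as $g(\xi)$ for a positive, increasing, convex function $g$.

**(G4)** (The B-theorem [11]; for this form see also [12, Prop. 1]) If $u$ is even, log-concave and integrable, then $t\mapsto\log Eu(e^{-t}Z)$ is concave.

**(G5)** (The S-inequality [13]) If $L$ is symmetric and convex and $\gamma(L)=\Psi(w)$, then $\gamma(rL)\ge\Psi(rw)$ for $r\ge1$.

**(G6)** (See Borell [14], [15]) Among sets $L$ of given Gaussian measure, half-spaces minimize the measure of each Euclidean neighbourhood. They also maximize $\mathbb P(Z\in L,\ \varrho Z+\sqrt{1-\varrho^2}\,Z'\in L)$ for $0<\varrho<1$, where $Z'$ is an independent copy of $Z$.

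## III. A normal model for comparing the scale estimates

### A. Symmetric and asymptotically normal RFNs

**Definition III.1.** *An RFN is* ***symmetric of dimension $d$*** *if it can be written as*
$$\mathcal X=\widetilde U+\sum_{j=1}^dZ_je_j ,$$
*where $e_1,\dots,e_d$ are bounded functions on $\mathbb T$, linearly independent in $L^1(\mathbb T)$, and $Z=(Z_1,\dots,Z_d)$ has an even, continuous, compactly supported density $f$.*

**Definition III.2.** *A sequence of such RFNs, $\mathcal X_k=\widetilde U_k+\varepsilon_k\sum_jZ_{k,j}e_j$ with fixed $e_j$ and $\varepsilon_k>0$, is* ***asymptotically normal*** *if the densities of $(Z_{k,1},\dots,Z_{k,d})$ converge uniformly to the standard normal density.*

The covariance is absorbed in the functions $e_j$, so it is arbitrary. There are two natural examples:

- Perturb the four distinct vertices of a trapezoid by correlated normal errors. Cut the error density off continuously and symmetrically, so that the vertices stay ordered. As the errors shrink, the cut-off can recede to infinity in standard units.
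- Take the Aumann-type mean of $k$ independent copies of any RFN in Definition III.1, as when the responses to $k$ items are averaged. Asymptotic normality follows from the local limit theorem [16, Th. 19.1].

### B. Asymptotic variances of the estimates

The metric $\rho$ induces the norm $\|z\|=\|\sum_jz_je_j\|$ on $\mathbb R^d$. For any norm and independent copies $Z,Z'$ of a symmetric random vector, write
$$F(r)=\mathbb P(\|Z\|\le r),\qquad H(r)=\mathbb P(\|Z-Z'\|\le r).$$
Let $M=F^{-1}(1/2)$, $Q=H^{-1}(1/4)$ and $h(z)=\mathbb P(\|z-Z'\|\le Q)$.

**Definition III.3.** *The* ***standardized asymptotic variances*** *are*
$$V_Q=\frac{4\,\mathrm{Var}\,h(Z)}{(QH'(Q))^2},\qquad V_{\mathrm{MDD}}=\frac1{4(MF'(M))^2}.$$

As in [5], standardization makes estimates of different scale parameters comparable. Their asymptotic relative efficiency is $V_{\mathrm{MDD}}/V_Q$. A symmetric RFN will be called *regular* if $f(0)$, $F'(M)$ and $H'(Q)$ are positive.

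**Proposition III.1.** *For independent observations from a regular symmetric RFN and $\rho\in\{\rho_1,\rho_2\}$,*
$$\sqrt n\Big(\frac{Q_n}Q-1\Big)\xrightarrow{\ \mathcal D\ }N(0,V_Q),\qquad\sqrt n\Big(\frac{\mathrm{MDD}_n}M-1\Big)\xrightarrow{\ \mathcal D\ }N(0,V_{\mathrm{MDD}}).$$

**Remark III.1.** The first limit is the standard one for U-quantiles [17] and holds for any norm. For any norm, $V_{\mathrm{MDD}}$ is the standardized asymptotic variance of the median distance to the *true* centre. The proposition adds that replacing this centre by the 1-norm median has no first-order effect, although that median need not have the shape of the data.

### C. Illustrative examples

Table I shows some normal laws for which the variances can be evaluated directly.

TABLE I. STANDARDIZED ASYMPTOTIC VARIANCES AT SOME NORMAL LAWS

| Limiting model | $V_Q$ | $V_{\mathrm{MDD}}$ | $V_Q/V_{\mathrm{MDD}}$ |
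|---|---|---|---|
| Real-valued data | 0.609 | 1.360 | 0.448 |
| Intervals with i.i.d. endpoint errors, $\rho_1$ | 0.305 | 0.537 | 0.568 |
| Intervals with i.i.d. endpoint errors, $\rho_2$ | 0.306 | 0.520 | 0.588 |
| Euclidean norm, $d\to\infty$ | $0.531/d$ | $0.785/d$ | 0.676 |

In these examples the advantage of $Q_n$ shrinks as the dimension grows. The question is whether some covariance and some norm can reverse it.

## IV. Formal analysis of the Gaussian efficiency of $Q_n$

A centred normal vector of rank $d\ge1$ in a normed space is an injective linear image of a standard normal vector in $\mathbb R^d$. The next two theorems therefore cover every covariance matrix.

**Theorem IV.1.** *Let $Z$ be standard normal in $\mathbb R^d$, $d\ge1$. For every norm on $\mathbb R^d$,*
$$V_Q\le0.99\,V_{\mathrm{MDD}} .$$
*Therefore, $Q_n$ is asymptotically strictly more efficient than the MDD.*

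Let $V_0$ be the value of $V_Q$ for $d=1$. With $w_0=\Phi^{-1}(5/8)$ and the Hermite polynomials $\mathrm{He}_j$,
$$V_0=\sum_{j\ge1}\frac{\mathrm{He}_{2j-1}(w_0)^2}{4^{j-1}(2j)!\,w_0^2}\approx0.6089. \tag{1}$$
The first five terms already give $V_0>0.6087$, so the figure $0.6077$ reported in [5] is slightly low.

**Theorem IV.2.** *Let $Z$ be standard normal in $\mathbb R^d$, $d\ge1$. For every norm on $\mathbb R^d$,*
$$V_Q\le V_0 ,$$
*with equality if and only if $d=1$.*

**Corollary IV.3.** *Let $(\mathcal X_k)$ be an asymptotically normal sequence of symmetric RFNs of dimension $d$, and let $\rho\in\{\rho_1,\rho_2\}$. For all sufficiently large $k$, $\mathcal X_k$ is regular and satisfies $V_Q<V_{\mathrm{MDD}}$. If $d\ge2$, it also satisfies $V_Q<V_0$.*

**Corollary IV.4.** *Let $Z$ be a nonzero centred Gaussian element of a separable Banach space. Assume that $F$ is differentiable at its lower quartile and at its median. Then $V_Q\le0.99\,V_{\mathrm{MDD}}$ and $V_Q\le V_0$.*

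**Remark IV.1.** Whenever $V_Q\le V_0$, the interval with endpoints $Q_n\exp(\pm1.96\sqrt{V_0/n})$ has asymptotic coverage at least 95% for $Q$. It requires no estimate of a covariance or of a density.

**Remark IV.2.** The analogue of Theorem IV.2 for the MDD follows at once from (G5), because the numerator of $V_{\mathrm{MDD}}$ is constant. For $Q_n$ this argument fails. In high-dimensional Euclidean spaces, $\mathrm{Var}\,h(Z)$ is about three times its one-dimensional value.

## V. Concluding remarks

The case made in [1] for $Q_n$ over the MDD was mainly computational. The results above add a statistical reason. At every multivariate normal law and under every norm:

- $Q_n$ has a smaller standardized asymptotic variance than the MDD;
- this variance is no larger than it is for real-valued data.

For fuzzy data these conclusions concern symmetric finite-dimensional RFNs near a normal law, and the required closeness has not been quantified. Theorem IV.2 is sharp. In Theorem IV.1 the best constant lies between $0.676$ and $0.99$.

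The following questions remain open:

- whether that best constant is the Euclidean limit $0.676\ldots$ of Table I;
- whether $S_n$ or $T_n$ dominates the MDD in the same generality;
- how the estimates compare for asymmetric RFNs, where estimating the centre can affect the variance of the MDD.

## Supplementary material: proofs

### A. Proof of Proposition III.1

In polar coordinates for the norm,
$$F'(r)=r^{d-1}\int_{\|\theta\|=1}f(r\theta)\,d\varsigma(\theta), \tag{2}$$
where $\varsigma$ is a finite even measure. The same formula gives $H'$ with $f*f$ in place of $f$.

Let $H_n$ be the empirical distribution function of the pairwise distances, and put $t=n^{-1/2}$. For each fixed $x$, Hoeffding's decomposition gives
$$H_n(Q+tx)=\tfrac14+txH'(Q)+\tfrac2n\textstyle\sum_i\big(h(Z^{(i)})-\tfrac14\big)+o_P(t),$$
where $Z^{(i)}$ is the coefficient vector of the $i$-th observation. Since $m_n/\binom n2=1/4+O(1/n)$, the first assertion follows.

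For the second, identify $z$ with $\sum z_je_j$ and write $e=(e_1,\dots,e_d)$. Let $L_0$ be the subspace of $L^1(\mathbb T)$ or $L^2(\mathbb T)$ formed by the functions that vanish where $e=0$. For $c\in L_0$, let $M_n(c)$ be the sample median of the distances $\|Z^{(i)}-tc\|$.

Fix $c$. By Fubini's theorem, $\varsigma$-almost every $\theta$ is nonzero almost everywhere on $\{e\ne0\}$. At such a $\theta$ the norm has a two-sided derivative $J(\theta)$ in the direction $c$, and $J$ is odd. For small $t$, the set $\{r\ge0:\|r\theta-tc\|\le M+tx\}$ is an interval $[0,r_t]$, with
$$r_t=M+t(x+J(\theta))+o(t),\qquad|r_t-M|\le t(|x|+\|c\|).$$
As $f$ is even, dominated convergence gives
$$\mathbb P(\|Z-tc\|\le M+tx)=\tfrac12+txF'(M)+o(t).$$
This event differs from $\{\|Z\|\le M\}$ by an event of probability $O(t)$. Chebyshev's inequality and monotonicity in $x$ then yield
$$\sqrt n\,(M_n(c)-M)=-\sqrt n\,\big(F_n(M)-\tfrac12\big)/F'(M)+o_P(1), \tag{3}$$
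where $F_n$ is the empirical version of $F$. The left side is 1-Lipschitz in $c$, so (3) holds uniformly on compact subsets of $L_0$.

Now $\mathrm{MDD}_n=M_n(c_n)$ with $c_n=\sqrt n(\widehat{\mathrm{Me}}-\widetilde U)$, so it suffices to show that $c_n$ is tight in $L_0$. For $|v|=1$, let $\hat m(v)$ be the sample median of the projections $\langle Z^{(i)},v\rangle$. Their densities $f_v$ are jointly continuous and positive at $0$, and half-spaces form a Donsker class [18]. Hence, uniformly in $v$,
$$\sqrt n\,\hat m(v)=-\mathbb G_n\{z:\langle z,v\rangle\le0\}/f_v(0)+o_P(1),$$
where $\mathbb G_n$ is the empirical process. Thus $\sqrt n\,\hat m$ is tight in the space of continuous functions on the sphere. Finally, $c_n=|e|\sqrt n\,\hat m(e/|e|)$ is its image under a bounded linear map into $L_0$. ∎

### B. Reduction to a symmetric convex set

In parts B to F, $Z$ is standard normal. Rescale the norm so that its unit ball $K$ has $\gamma(K)=1/4$. Let
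$$Tu(z)=Eu\big(\tfrac12z+\tfrac{\sqrt3}2Z\big),$$
and take inner products of functions in $L^2(\gamma)$. Define
$$\chi=16\langle1_K,T1_K\rangle-1,\qquad A=I-E[ZZ^{\top}\mid Z\in K],\qquad a=\operatorname{tr}A,\qquad\delta=\operatorname{tr}A^2 .$$
The matrix $A$ is positive semidefinite by (G2). Differentiating $F(r)=\gamma(rK)$ gives
$$F'(1)=\int_K(d-|z|^2)\,d\gamma=a/4>0 .$$

We have $H(r)=F(r/\sqrt2)$. For independent copies $Z,Z',Z''$, the vectors $(Z-Z')/\sqrt2$ and $(Z-Z'')/\sqrt2$ are standard normal with correlation $1/2$. Hence $\mathrm{Var}\,h(Z)=\chi/16$, and
$$V_Q=\frac{4\chi}{a^2},\qquad\frac{V_Q}{V_{\mathrm{MDD}}}=\chi\kappa^2,\qquad\text{where }\kappa=\frac{MF'(M)}{F'(1)}. \tag{4}$$

Let $W_j$ be the squared norm of the Hermite component of degree $2j$ of $4\cdot1_K$. The odd components vanish, and $T$ multiplies degree $k$ by $2^{-k}$. The component of degree two is $(a-\langle Az,z\rangle)/2$. Therefore
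$$\chi=\sum_{j\ge1}4^{-j}W_j,\qquad\sum_{j\ge1}W_j=3,\qquad W_1=\delta/2. \tag{5}$$
For $d=1$, the identity $\int_{-w}^w\mathrm{He}_{2j}\,\phi=-2\,\mathrm{He}_{2j-1}(w)\phi(w)$ gives (1).

For Euclidean balls with $d\to\infty$, the normal approximation to $|Z|^2$ gives $\kappa\to e^{q^2/2}$. It also gives $\chi\to16\,\mathbb P(\xi_1\le-q,\xi_2\le-q)-1\approx0.429$, where $\xi_1,\xi_2$ are standard normal with correlation $1/4$. This yields the ratio $0.676$ in Table I.

**Lemma S.1.** *We have $\kappa\le2$ and $\kappa\le\bar\kappa(a):=1.2555+1.0764/a$.*

*Proof.* By (G4), $rF'(r)/F(r)$ is nonincreasing, which gives $\kappa\le2$. By (G3), $\ell=\Phi^{-1}\circ F$ is concave, with $\ell(1)=-q$ and $\ell(M)=0$. Thus
$$\frac{MF'(M)}{\phi(0)}=\ell'(M)+(M-1)\ell'(M)\le\ell'(1)+q=\frac{F'(1)}{\phi(q)}+q .$$
It follows that $\kappa\le e^{q^2/2}+4q\phi(0)/a\le\bar\kappa(a)$. ∎

**Lemma S.2.** *Let $u$ be an even, log-concave, compactly supported function on $\mathbb R^k$ with $Eu>0$, and let $a_u=E[(k-|Z|^2)u(Z)]/Eu$. Then*
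$$\langle u,Tu\rangle\le(Eu)^2(4/3)^{a_u/2}.$$
*In particular, $\chi\le(4/3)^{a/2}-1$.*

*Proof.* The function $Tu$ is even and log-concave, so it is maximal at $0$. The concave function in (G4) has derivative $a_u$ at $t=0$. Hence $Tu(0)=Eu(\frac{\sqrt3}2Z)\le(2/\sqrt3)^{a_u}Eu$. ∎

This bound suffices for small $a$. Parts C and D give better bounds for moderate and for large $a$.

### C. A bound for moderate $a$

Let $\gamma_t=N(0,tI)$ and $P_tf=f*\gamma_t$. For a probability measure $\pi$ proportional to $e^{-U}\gamma$, put
$$\mathcal E=\int\log\frac{d\pi}{d\gamma}\,d\pi,\qquad\mathcal I=\int|\nabla U|^2d\pi,\qquad\mathcal A=\int(d-|z|^2)\,d\pi .$$
Define the concave function
$$G(x)=\frac12\int_0^1\frac{tx\,dt}{1+(1-t)x}=\frac{(1+x)\log(1+x)-x}{2x},\qquad x>0 .$$

The next lemma refines the known bound $\mathcal E\le\mathcal I/4$ for even convex $U$ (see [20], [21]). The idea of applying a Poincaré-type inequality to the gradient of the potential along the heat flow comes from [19] and [20].

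**Lemma S.3.** *Let $U$ be smooth, even, convex and nonconstant, with bounded derivatives of each order at least two. Then $\mathcal A>0$ and*
$$\mathcal E\le\mathcal A\,G(\mathcal I/\mathcal A).$$
*For $U=x|z|^2/2$, equality holds and $\mathcal I/\mathcal A=x$.*

*Proof.* Integration by parts gives $\mathcal A=\int\langle z,\nabla U\rangle d\pi>0$. Normalize $U$ so that $\pi=e^{-U}\gamma$. Put $e^{-U_t}=P_{1-t}e^{-U}$ and $\pi_t=e^{-U_t}\gamma_t$. Each $\pi_t$ is a probability measure, and $U_t$ is even and convex by (G1).

Let $i(t)=\int|\nabla U_t|^2d\pi_t$, and let $\ell_j\ge0$ be the eigenvalues of $\nabla^2U_t$. The usual differentiation along the heat flow gives
$$\mathcal E=\frac12\int_0^1i(t)\,dt,\qquad i'=\int\sum_j\ell_j^2\,d\pi_t .$$
Moreover, $\int\Delta e^{-U_t}d\gamma_t=\int\Delta e^{-U}d\gamma=-\mathcal A$, which means that
$$\int\sum_j\ell_j\,d\pi_t=\mathcal A+i .$$

Each partial derivative of $U_t$ is odd, so it has mean zero under $\pi_t$. Apply (G2) to each of them and sum. Then apply Jensen's inequality, with weights $\ell_j\,d\pi_t$, to the concave function $\ell\mapsto t\ell/(1+t\ell)$:
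$$i\le\int\sum_j\ell_j\frac{t\ell_j}{1+t\ell_j}\,d\pi_t\le(\mathcal A+i)\frac{t\bar\ell}{1+t\bar\ell},\qquad\bar\ell=\frac{i'}{\mathcal A+i}.$$
This rearranges to $i(\mathcal A+i)\le\mathcal A\,t\,i'$.

Consequently $\lambda=i/(\mathcal A+i)$ satisfies $t\lambda'\ge\lambda$, so $\lambda(t)\le t\lambda(1)$. With $x=\mathcal I/\mathcal A$, this reads
$$i(t)\le\mathcal A\,\frac{tx}{1+(1-t)x}.$$
Integration proves the inequality. The equality case is a direct computation. ∎

We now integrate Lemma S.3 in the manner of Gross [22], letting the variance change together with the exponent. The result is a Gaussian saturation statement for log-concave functions, of the kind treated in great generality by Milman, Nakamura and Tsuji (see [23, Th. 2.1]). We give a direct proof of the case needed.

**Lemma S.4.** *Let $1<s_0<2$ and $\Pi(B)=(1+B/2)(1+3B/2)$. Suppose that*
$$\sigma^2:=\inf_{B>0}\frac{\Pi(B)^{s_0/2}-1}{s_0B}<1 .$$
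*Then $\langle1_K,T1_K\rangle\le\gamma(K/\sigma)^{2/s_0}$.*

*Proof.* The quotient is positive, tends to $1$ at $0$ and tends to $\infty$ at $\infty$. So the infimum is attained, say at $B=1/\beta$. Define
$$\Theta_f(r,\tau,s)=\frac1s\log\int(P_rf)^s\,d\gamma_\tau .$$
We must show that $\Theta_{1_K}(\frac12,\frac12,2)\le\Theta_{1_K}(0,\sigma^2,s_0)$.

*Step 1: a path between the two points.* For the one-dimensional function $f_b(z)=e^{-z^2/(2b)}$,
$$-2\Theta_{f_b}=\log\Big(1+\frac rb\Big)+\frac1s\log\Big(1+\frac{s\tau}{b+r}\Big).$$
At $(0,\sigma^2,s_0)$ this equals $\frac1{s_0}\log(1+s_0\sigma^2/b)$, and at $(\frac12,\frac12,2)$ it equals $\frac12\log\Pi(1/b)$. The first value never exceeds the second, and they agree at $b=\beta$. Hence, at $b=\beta$, both $\Theta_{f_b}$ and $\partial_b\Theta_{f_b}$ take the same values at the two points.

Use the coordinates $y=\beta+r$ and $\omega=\tau/(y+s\tau)\in(0,1/s)$. At $b=\beta$,
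$$-2\Theta_{f_b}=\log\frac y\beta-\frac1s\log(1-s\omega),\qquad-2\,\partial_b\Theta_{f_b}=\frac{1-\omega}y-\frac1\beta .$$
Keeping both constant is the same as keeping constant $(1-\omega)/y$ and
$$\log(1-\omega)-\frac1s\log(1-s\omega)=\sum_{j\ge2}\frac{(s^{j-1}-1)\,\omega^j}j .$$
This series increases from $0$ to $\infty$ as $\omega$ runs through $(0,1/s)$, and it increases with $s$. So the two conditions determine a unique smooth path, indexed by $s\in[s_0,2]$, which joins the two points. Along it $\omega$ decreases strictly, so $y$ increases and $r>0$ for $s>s_0$.

*Step 2: monotonicity along the path.* Let $\mathcal E,\mathcal I,\mathcal A$ correspond to $e^{-U(z)}=(P_rf)^s(\sqrt\tau z)$. Direct differentiation gives
$$\partial_s\Theta_f=\frac{\mathcal E}{s^2},\qquad\partial_\tau\Theta_f=-\frac{\mathcal A}{2s\tau},\qquad\partial_r\Theta_f=-\frac{\mathcal A}{2s\tau}-\frac{(s-1)\mathcal I}{2s^2\tau}.$$
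Along the path, therefore,
$$s^2\,\frac{d\Theta_f}{ds}=\mathcal E-c_1\mathcal I-c_2\mathcal A, \tag{6}$$
where $c_1(s)$ and $c_2(s)$ depend neither on $f$ nor on the dimension.

For $f=f_b$, the right side of (6) is $\mathcal A\,(G(x)-c_1x-c_2)$ with $x=s\tau/(b+r)$. By the choice of the path, it vanishes at $b=\beta$ together with its derivative in $b$. So $c_1x+c_2$ is a tangent line of the concave function $G$, and it lies above $G$.

For $f=1_K$ and $r>0$, Lemma S.3 applies, since $K$ is compact, convex and symmetric. It shows that (6) is nonpositive. As $\Theta_{1_K}$ is continuous at $r=0$, the lemma follows. ∎

**Lemma S.5.** *We have*
$$\chi\le e^{0.107+0.07a}-1\qquad\text{and}\qquad\chi\le e^{0.1814+0.0448a}-1 .$$

*Proof.* Since $\Pi'^2=3\Pi+1$, the second derivative of $\psi=\Pi^{s_0/2}$ has the sign of $3(s_0-1)\Pi-(2-s_0)$. For the two values of $s_0$ below, $\psi$ is therefore first strictly concave and then convex. In particular $\sigma<1$. The listed points $B$ lie in the convex part.

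| $s_0$ | $B$ | $\psi(B)$ | $\psi'(B)$ | $\psi(B)-B\psi'(B)$ |
|---|---|---|---|---|
| 1.04 | 4.5 | 5.3532 | 0.96704 | 1.0016 |
| 1.07 | 2.3 | 3.3476 | 1.02019 | 1.0011 |

The tangents at these points give $\psi(B)\ge1+0.967B$ and $\psi(B)\ge1+1.02B$, respectively, on the convex part. As $\psi(0)=1$, the same bounds hold on the concave part. Thus $s_0\sigma^2\ge0.967$ and $s_0\sigma^2\ge1.02$, respectively.

By (G4), $\gamma(K/\sigma)\le\sigma^{-a}/4$. Lemma S.4 now gives
$$\log(1+\chi)\le\Big(1-\frac1{s_0}\Big)\log16+\frac a{s_0}\log\frac1{\sigma^2},$$
and substitution yields both bounds. ∎

### D. A bound for large $a$

**Lemma S.6.** *We have $\chi\le0.177+0.0918\,\delta$.*

*Proof.* Let $\varrho=\cos(1/4)$. By (G6) and the formula for bivariate normal quadrant probabilities,
$$\sum_{j\ge1}\varrho^{2j}W_j\le3-\frac8\pi\int_0^{1/4}e^{-q^2/(1+\cos t)}dt\le3-\frac2\pi e^{-q^2/(1+\varrho)}<2.495 .$$
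For $j\ge2$ we have $4^{-j}\le\varrho^{2j}/(16\varrho^4)$. By (5),
$$\chi\le\frac\delta8+\frac{2.495-\varrho^2\delta/2}{16\varrho^4}\le0.177+0.0918\,\delta .\qquad∎$$

The next proof uses a crossing argument for convex transformations, as in van Zwet [24].

**Lemma S.7.** *If $a\ge3.5$, then $\delta\le4.24-6.3/a$.*

*Proof.* The quadratic form $\langle AZ,Z\rangle$ has mean $a$, variance $2\delta$, and conditional mean $a-\delta$ given $Z\in K$. By (G3) it is distributed as $g(\xi)^2$, with $g$ positive, increasing and convex.

Let the subscripts $-$ and $+$ denote conditioning on $\xi<-q$ and on $\xi>-q$. Write $E_-g^2=a-D$, so that $E_+g^2=a+D/3$. The lower quarter of a distribution has the least conditional mean among events of probability $1/4$. Hence $\delta\le D$.

The decomposition of the variance gives
$$2D\ge2\delta\ge D^2/3+\tfrac34\mathrm{Var}_+g^2 .$$
With $x=D/3$, it follows that
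$$\frac{\mathrm{Var}_+g^2}{(E_+g^2)^2}\le\frac{4x(2-x)}{(a+x)^2}\le\frac4{a(a+2)}. \tag{7}$$
The last inequality is equivalent to $(a-(a+1)x)^2\ge0$.

Put $c=0.6a+0.8$ and $g_*(\xi)=b\max(c+\xi,0)$, with $b>0$ chosen so that $E_+g_*^2=E_+g^2$. We claim that
$$E_-g^2>E_-g_*^2. \tag{8}$$

Suppose not. Then $0<g\le g_*$ at some point to the left of $-q$. The convex function $g(z)-b(c+z)$ is nonpositive at that point. So on $(-q,\infty)$ the difference $g^2-g_*^2$ can only change sign from negative to positive. It has $E_+$-mean zero, and $g^2+g_*^2$ is increasing. Hence $E_+g^4\ge E_+g_*^4$, and (7) gives
$$a(a+2)\,\mathrm{Var}_+(c+\xi)^2\le4\big(E_+(c+\xi)^2\big)^2. \tag{9}$$

With $\nu=\mu/3$, the first four $E_+$-moments of $\xi$ are
$$\nu,\qquad1-q\nu,\qquad(q^2+2)\nu,\qquad3-(q^3+3q)\nu .$$
Writing $a=3.5+y$ with $y\ge0$, we obtain
$$\mathrm{Var}_+(c+\xi)^2\ge28.04+9.21y+0.76y^2,\qquad E_+(c+\xi)^2\le11.59+3.99y+0.36y^2 .$$
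The left side of (9) is then at least $539+429y+125y^2+16y^3+0.76y^4$. The right side is at most $538+370y+98y^2+12y^3+0.52y^4$. This contradiction proves (8).

Let $\epsilon=E\min(c+\xi,0)^2$. Since $c\ge2.9$, we have $\epsilon<0.0005$. By (8) and the equality of the $E_+$-means,
$$\frac Da=1-\frac{E_-g^2}{Eg^2}<1-\frac{E_-g_*^2}{Eg_*^2}=\frac{\mu(2c-q)+3\epsilon}{c^2+1-\epsilon}.$$
With $t=1/a\le2/7$, this yields
$$\delta\le D<\frac{1.526+1.178t}{0.36+0.96t+1.639t^2}\le4.24-6.3t .$$
The last step amounts to $0.0004+t(0.6244+0.90136t-10.3257t^2)\ge0$. This holds because the quadratic in brackets is concave and is positive at $0$ and at $2/7$. ∎

### E. Proof of Theorem IV.1

By (4), we must bound $\chi\kappa^2$.

*Case $a\le1.5$.* Lemmas S.1 and S.2 give $\chi\kappa^2\le4((4/3)^{3/4}-1)<0.964$.

*Case $1.5\le a\le3.5$.* For $u,v>0$, the function $(e^{u+va}-1)\bar\kappa(a)^2$ is a series in integer powers of $a$ with nonnegative coefficients. It is therefore convex on $(0,\infty)$, and only endpoints need to be checked.

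- On $[1.5,2.5]$, the first bound of Lemma S.5 gives endpoint values below $0.920$ and $0.927$.
- On $[2.5,3.5]$, the second bound gives endpoint values below $0.970$ and $0.984$.

*Case $a\ge3.5$.* With $t=1/a$, Lemmas S.1, S.6 and S.7 give
$$\chi\kappa^2\le(0.567-0.578t)(1.2555+1.0764t)^2 .$$
The maximum of this cubic on $t\ge0$ is attained at $t\approx0.2652$ and is below $0.983$.

In every case $\chi\kappa^2<0.99$. ∎

### F. Proof of Theorem IV.2

Equality holds for $d=1$ by definition, so let $d\ge2$.

If $a\ge3$, then (5) gives $\chi\le3/4$, and so $V_Q\le1/3$. If $1.02\le a\le3$, Lemma S.2 gives
$$V_Q\le4\big((4/3)^{a/2}-1\big)/a^2 .$$
This function is convex, as in part E, and its endpoint values are below $0.6076$ and $0.24$. Both are less than $V_0$. It remains to treat $a<1.02$.

Let $a_0=8w_0\phi(w_0)\approx0.96661$ and $\chi_0=V_0a_0^2/4$ be the one-dimensional values of $a$ and $\chi$. We show that $K$ is close to a slab, and that any departure from the slab increases $V_0a^2/4$ by more than it increases $\chi$.

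*Step 1: a slab containing $K$.* As in [13], let $w$ be the Euclidean inradius of $K$. Choose coordinates $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ so that $(\pm w,0)\in\partial K$. Then $K\subset\{|x|\le w\}$. Put
$$p=\Psi(w),\qquad\eta=p-\tfrac14 .$$
Since $K$ is bounded, $\eta>0$. The set $(1+t)K$ contains the $tw$-neighbourhood of $K$. So (G6) gives $a\ge\mu w$, whence $w<0.81$.

Consider the marginals
$$m(x)=\int1_K(x,y)\,d\gamma(y),\qquad u(y)=\int1_K(x,y)\,d\gamma(x).$$
Both are even and log-concave, and $u(0)=p$. We have $a=a_1+a_2$, where $a_1=1-E[Z_1^2\mid Z\in K]$ and $a_2=a_u$ in the notation of Lemma S.2. Since $m$ is nonincreasing in $|x|$ and vanishes outside $[-w,w]$,
$$a_1\ge1-v,\qquad\text{where }v=E[\xi^2\mid|\xi|\le w]\le w^2/3. \tag{10}$$

*Step 2: a stability estimate.* We claim that
$$a_2\ge\eta/(2p). \tag{11}$$
Let $\bar u=u/p$ and $\theta=E\bar u=1/(4p)$. With $Y$ standard normal in $\mathbb R^{d-1}$, the number $\theta a_2$ is the derivative of $E\bar u(e^{-t}Y)$ at $t=0$. We bound it in two ways.

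First, log-concavity and $\bar u(0)=1$ give $\bar u(e^{-t}y)\ge\bar u(y)^{e^{-t}}$ for $t\ge0$. Hence
$$\theta a_2\ge E[\bar u\log(1/\bar u)]\ge E[\bar u(1-\bar u)].$$

Second, let $L\subset\mathbb R^{d-1}$ be symmetric and convex with $\gamma(L)=\Psi(b)$. By (G5),
$$\int_L(d-1-|y|^2)\,d\gamma\ge2b\phi(b)\ge\gamma(L)(1-\gamma(L)),$$
because $\Psi(b)\le2b\phi(0)$ and $1-\Psi(b)\le e^{-b^2/2}$. Apply this to the level sets of $\bar u$ and use the convexity of the variance:
$$\theta a_2\ge\int_0^1\mathrm{Var}\,1_{\{\bar u>t\}}\,dt\ge\mathrm{Var}\,\bar u .$$

Adding the two bounds gives $2\theta a_2\ge\theta(1-\theta)$, which is (11).

*Step 3: the slab is thin.* By (10) and (11),
$$a\ge\frac32-\frac{w^2}3-\frac1{8\Psi(w)}.$$
The right side is concave in $w$, and it exceeds $1.022$ at $w=0.372$ and at $w=0.81$. Therefore
$$w<0.372,\qquad p<0.2902,\qquad\eta\le0.581\,a_2 .$$

Regard $v$ as a function of $p$. For $w\le0.372$,
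$$\frac{dv}{dp}=\frac{w^2-v}p\le\Big(1-\frac{e^{-w^2/2}}3\Big)\frac{w^2}{\Psi(w)}<0.33,$$
since both factors in the middle expression increase with $w$. At $p=1/4$ we have $1-v=a_0$. Thus $a_1\ge a_0-0.33\eta$, and
$$a-a_0\ge0.8\,a_2,\qquad0<a_2<0.07. \tag{12}$$

*Step 4: noise stability near a slab.* Write $T=T_1\otimes T_2$, with factors acting on $x$ and on $y$. Write also $1_K(x,y)=m(x)+\zeta(x,y)$. The function $\zeta$ has mean zero in $y$ and vanishes for $|x|>w$. Moreover,
$$\langle1_K,T1_K\rangle=\langle m,T_1m\rangle+\langle\zeta,T\zeta\rangle,\qquad\langle\zeta,\zeta\rangle=\int m(1-m)\,d\gamma\le\eta .$$

Let $m_0=1_{[-w_0,w_0]}$. Among $[0,1]$-valued functions of mean $1/4$, it maximizes the inner product with any even function that is nonincreasing in $|x|$. By (G1), both $T_1m$ and $T_1m_0$ are such functions. Hence
$$\langle m,T_1m\rangle\le\langle m_0,T_1m\rangle=\langle T_1m_0,m\rangle\le\langle T_1m_0,m_0\rangle=\frac{1+\chi_0}{16}.$$

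The kernel of $T_1$ with respect to $\gamma$ is $\frac2{\sqrt3}e^{\Xi}$, where $\Xi=(4xx'-x^2-x'^2)/6$. Split it into the constant $\frac2{\sqrt3}$ and the remainder $\frac2{\sqrt3}(e^\Xi-1)$.

By Lemma S.2 and (12), the constant contributes to $16\langle\zeta,T\zeta\rangle$ the amount
$$\frac{32}{\sqrt3}\big\langle u-\tfrac14,T_2(u-\tfrac14)\big\rangle\le\frac2{\sqrt3}\big((4/3)^{a_2/2}-1\big)\le0.167\,a_2 .$$

On $[-w,w]^2$ we have $|e^\Xi-1|\le e^{w^2/3}|\Xi|$. Given $|\xi|\le w$, the second and fourth moments of $\xi$ are at most $w^2/3$ and $w^4/5$. So the conditional mean of $\Xi^2$ on this square is at most $w^4/15$. The Hilbert–Schmidt norm of the remainder on $L^2([-w,w],\gamma)$ is therefore at most
$$\frac2{\sqrt3}\,e^{w^2/3}\,\frac{p\,w^2}{\sqrt{15}}<0.0126 .$$
On functions of mean zero, $T_2$ has norm $1/2$. Hence the remainder contributes at most $8\cdot0.0126\,\eta\le0.059\,a_2$.

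Altogether, $\chi\le\chi_0+0.226\,a_2$. On the other hand, (12) gives
$$\frac{V_0a^2}4\ge\chi_0+\frac{V_0a_0}2(a-a_0)\ge\chi_0+0.235\,a_2 .$$
Since $a_2>0$, we conclude that $V_Q=4\chi/a^2<V_0$. ∎

### G. Proofs of the corollaries

*Proof of Corollary IV.3.* The standardized variances do not depend on $\widetilde U_k$ or $\varepsilon_k$. The densities $f_k$ converge uniformly, and hence in $L^1$ by Scheffé's lemma. Therefore $f_k*f_k$ converges uniformly as well.

By (2), the functions $F_k$, $H_k$ and their derivatives converge locally uniformly to their normal counterparts. The limiting derivatives are positive. So the quantiles converge, $\mathcal X_k$ is eventually regular, and $h_k$ converges uniformly. Both standardized variances thus converge to their normal values, and Theorems IV.1 and IV.2 give the claims. ∎

*Proof of Corollary IV.4.* Write $Z$ as an almost surely convergent series $\sum_j\xi_je_j$, with independent standard normal $\xi_j$ and linearly independent $e_j$. Let $F_d$ be the distribution function of the norm of the $d$-th partial sum.

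The function $F$ is continuous and strictly increasing on $(0,\infty)$. Hence $F_d\to F$, and the quantiles and the quantities $\chi$ converge. The functions $\Phi^{-1}\circ F_d$ are concave by (G3). It follows that $F_d'(r_d)\to F'(r)>0$ whenever $r_d\to r>0$ and $F$ is differentiable at $r$. So the expressions in (4) converge, and both inequalities pass to the limit. ∎
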